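\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Powers of singular random elements]{Optimal convergence exponents for powers of singular random elements of compact Lie groups of rank at least four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{random matrix, high powers, compact Lie group, Hausdorff dimension, Wasserstein distance}

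\begin{document}

\begin{abstract}
Let $U$ be a random element of a compact connected Lie group of rank $n$. Phillips proved that $U^m$ converges in distribution when the torus component of $U$ is absolutely continuous. We ask how fast $U^m$ can approach the same limit when that component is singular. If it gives positive mass to a set of Hausdorff dimension $s<n$, then the Wasserstein distance is not $O(m^{-\beta})$ for any $\beta>s/(n-s)$. For $n\ge4$ and every $0<s<n$, we construct a conjugation-invariant $U$, with torus component supported on a compact set of dimension $s$, for which the distance is $O(m^{-s/(n-s)})$, even in $W_\infty$. When $s>n-2$ this beats the exponent $s/2$, which is the most that uniform Fourier decay can provide. In ranks one and two, with $s<1$, the best exponent is $s/2$ instead. In every rank the best exponent is $s/(n-s)$ if a set of powers of density zero may be discarded.
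\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The eigenvalues of a Haar-distributed matrix $H\in\mathbb U(N)$ repel one another, but those of $H^m$ are independent and uniform as soon as $m\ge N$. Rains \cite{rains} proved this together with its analogue for every compact Lie group. In the connected case, all high powers of a Haar element have the eigenvalue distribution of a uniform element of a maximal torus. The lower powers are treated in \cite{rains2}, and Wasserstein bounds for their empirical spectral measures are given in \cite{meckes}.

Phillips showed that Rains' distribution attracts a large class of initial laws. In the notation recalled in Section \ref{background}, the result reads as follows.

\begin{theorem}[{\cite[Theorems 1.2 and 1.3]{phillips}}]\label{phillipsthm}
Let $U=\psi(V,X)$ be a random element of a compact connected Lie group. If the law of the torus component $X$ is absolutely continuous, then $U^m$ converges in distribution to $\psi(V,Y)$, where $Y$ is uniform on the torus and independent of $V$. In particular, the eigenvalues of $U^m$ converge to Rains' distribution.
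\end{theorem}

The hypothesis asks the eigenvalues to use all of their $n$ degrees of freedom, where $n$ is the rank. It gives no rate, even on the circle, since the Fourier coefficients of a density can decay arbitrarily slowly. It is also not necessary, since there are singular measures whose Fourier coefficients tend to zero. In this paper we confine the eigenvalues to a set of Hausdorff dimension $s<n$ and ask for the best rate of convergence that remains possible.

On the torus this is a question about the dilations $x\mapsto mx$ of a measure. Dilations of finite sets are studied quantitatively in \cite{alon}. Qualitative criteria for dilated measures to equidistribute, either along all dilations or outside a set of density zero, are given in \cite{kra}. We know of no earlier work on the optimal rate for a given dimension, but existing tools give a benchmark. Salem measures \cite{salem,kahane,kaufman} live on sets of dimension $s$ and have Fourier coefficients $O(|\xi|^{-s/2+\varepsilon})$. Inserting this decay in a smoothing inequality such as that of \cite{borda} yields, in $W_1$, every exponent below
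\[
\min\Big\{\frac s2,\ \frac{s}{n-s}\Big\}.
\]
No measure on a set of dimension $s<n$ has uniform Fourier decay with exponent above $s/2$, so this method cannot pass $s/2$. Our main result is that the restriction $s/2$ can be removed entirely in rank at least four. The best exponent therefore tends to infinity as $s\to n$.

\subsection{Background and notation}\label{background}

Throughout, $L$ is a compact connected Lie group with a bi-invariant Riemannian metric, $T$ is a maximal torus of dimension $n\ge1$, and $Y$ is uniform on $T$. The surjection $\psi:L/T\times T\to L$ is given by $\psi(vT,t)=vtv^{-1}$, so that $\psi(V,X)^m=\psi(V,X^m)$. When $U=\psi(V,X)$ we call $X$ a torus component of $U$; the pair $(V,X)$ is a random preimage in the terminology of \cite{phillips}. In the expression $\psi(V,Y)$, the variables $V$ and $Y$ are always independent. If $V$ is uniform on $L/T$, then by the Weyl integration formula and \cite{rains}, $\psi(V,Y)$ has the common law of all high powers of a Haar element of $L$.

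Fix a representation $\phi:L\to\mathbb U(N)$ with finite kernel. Let $\Sigma$ be the space of multisets of $N$ points of $\mathbb S^1$, with the metric
\[
\dist(z,z')=\min_{\sigma}\Big(\sum_{j=1}^N|z_j-z'_{\sigma(j)}|^2\Big)^{1/2},
\]
where $\sigma$ runs over permutations. Let $\spec(g)\in\Sigma$ be the multiset of eigenvalues of $\phi(g)$. The map $\spec$ is Lipschitz by the Hoffman--Wielandt inequality, and the $m$th power map on $\Sigma$ is $m$-Lipschitz.

For $1\le r\le\infty$, the Wasserstein distance $W_r$ between two laws, or between random variables with those laws, is the least $L^r$ norm of the distance over all couplings. It increases with $r$. We prove lower bounds in $W_1$ and upper bounds in $W_\infty$, so the results hold for every $r$. Dimension always means Hausdorff dimension, and the density of a set of integers is its natural density.

\subsection{Statement of main results}

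We begin with the lower bounds, which are proved in Section \ref{seclower}.

\begin{theorem}\label{lower}
Let $0\le s<n$, and let $U$ be a random element of $L$ such that $\PP(\spec(U)\in E)>0$ for some Borel set $E\subseteq\Sigma$ of dimension at most $s$. For $\beta>0$, consider the set of $m$ for which
\[
W_1\big(\spec(U^m),\spec(Y)\big)\ge m^{-\beta}.
\]
\begin{enumerate}[(a)]
\item If $\beta>s/(n-s)$, this set has upper density one.
\item If $s<1$ and $\beta>s/2$, this set is infinite.
\end{enumerate}
\end{theorem}

Since $\spec$ is Lipschitz, the hypothesis holds whenever $U=\psi(V,X)$ and $X$ gives positive mass to a set of dimension at most $s$. For the same reason, the conclusions pass to $W_1(U^m,\psi(V,Y))$. No independence of $V$ and $X$ is needed for this.

The main theorem shows that the exponent in (a) is attained.

\begin{theorem}\label{main}
Let $n\ge4$ and $0<s<n$, and put $\alpha=s/(n-s)$. Let $O\subseteq T$ be open and nonempty. There exist a constant $C$ and a random element $X$ of $T$, whose support is a compact subset of $O$ of dimension $s$, with the following property. For every random element $V$ of $L/T$ independent of $X$, the element $U=\psi(V,X)$ satisfies
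\begin{equation}\label{rate}
W_\infty\big(U^m,\psi(V,Y)\big)\le Cm^{-\alpha}
\end{equation}
for all $m\ge1$.
\end{theorem}

If $V$ is uniform, then the law of $U$ is conjugation-invariant and is supported on a Haar-null set, which can be placed as close to the identity as we like. The limit is then the law of a high power of a Haar element.

For example, take $L=\mathbb U(N)$ with $N\ge4$, and confine the eigenvalues to a set of dimension $N-\frac12$. The eigenvalues of $U^m$ can approach independent uniform variables at the rate $m^{-(2N-1)}$, and no larger exponent is possible. Uniform Fourier decay gives at most a quarter of this exponent.

The restriction on the rank cannot simply be dropped, as Theorem \ref{lower}(b) shows. In low rank we prove the following.

\begin{theorem}\label{lowrank}
The conclusion of Theorem \ref{main} also holds in each of these forms.
\begin{enumerate}[(a)]
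\item For $n=3$ and $s\in(0,1]\cup[\frac32,3)$, with $\alpha=s/(n-s)$.
\item For $n\in\{1,2\}$ and $0<s<1$, with $\alpha=s/2$.
\item For every $n\ge1$ and $0<s<n$, with $\alpha=s/(n-s)$, provided that \eqref{rate} is required only for $m$ outside a set of density zero.
\end{enumerate}
\end{theorem}

Each of these exponents is optimal by Theorem \ref{lower}. Section \ref{sectorus} contains the constructions on the torus, and Section \ref{secgroup} deduces Theorems \ref{main} and \ref{lowrank}. Section \ref{secexact} gives an explicit singular example in which every moment is eventually exact. That example also covers $n=2$, $s=1$, with a law that is carried by a set of dimension one but has full support. We do not determine the best exponent valid for all $m$ when $n=2$ and $1<s<2$, or when $n=3$ and $1<s<\frac32$.

\section{Lower bounds for eigenvalues}\label{seclower}

Let $\chi_1,\dots,\chi_N:T\to\mathbb S^1$ be the weights of $\phi$, so that $\spec(t)=\{\chi_1(t),\dots,\chi_N(t)\}$ for $t\in T$.

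\begin{lemma}\label{ball}
There is a constant $C_0$ such that $\PP(\dist(\spec(Y),z)\le r)\le C_0r^n$ for all $z\in\Sigma$ and $r>0$.
\end{lemma}

\begin{proof}
Since $\phi$ has finite kernel, some $n$ of the weights are linearly independent in the character lattice. Their values at $Y$ are independent and uniform on $\mathbb S^1$. On the event in question, each of these values lies within $r$ of one of the $N$ entries of $z$.
\end{proof}

Part (a) of Theorem \ref{lower} adapts the covering argument that bounds from below the distance to a finitely supported measure; see \cite{dudley,weed}. Part (b) is the classical comparison of Fourier decay with dimension.

\begin{proof}[Proof of Theorem \ref{lower}]
(a) Choose $t\in(s,n)$ with $\gamma:=t/(n-t)<\beta$, and fix $\theta\in(\gamma/\beta,1)$. Let $k_0$ be so large that $\sum_{k\ge k_0}k^{-2}<\PP(\spec(U)\in E)$. Cover $E$ by closed balls whose radii $r_i$ lie in $\{2^{-k}:k\ge k_0\}$ and satisfy $\sum r_i^t\le1$. For some $k\ge k_0$, the union of the balls of radius $2^{-k}$ contains $\spec(U)$ with probability at least $k^{-2}$. There are at most $2^{kt}$ of these balls. Define $r$ and $M$ by
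\[
2^{kt}C_0(2r)^n=\tfrac12k^{-2},\qquad M=2^kr.
\]
As $k\to\infty$, we have $r=2^{-kt/n+o(k)}$ and $M=2^{k(n-t)/n+o(k)}$.

Let $m\le M$, and let $F$ be the set of $m$th powers of the centers of these balls. The Lipschitz bound for the power map and Lemma \ref{ball} give
\[
\PP\big(\dist(\spec(U^m),F)\le r\big)\ge k^{-2},\qquad
\PP\big(\dist(\spec(Y),F)\le 2r\big)\le\tfrac12k^{-2}.
\]
In any coupling, the two spectra are therefore at distance at least $r$ with probability at least $\frac12k^{-2}$. Hence
\[
W_1\big(\spec(U^m),\spec(Y)\big)\ge\tfrac12rk^{-2}=M^{-\gamma+o(1)}.
\]
For large $k_0$ this is at least $m^{-\beta}$ whenever $M^\theta\le m\le M$. Letting $k_0\to\infty$ proves (a).

(b) By inner regularity we may take $E$ compact. Let $N_0<N$ be the number of trivial weights. Every spectrum contains $1$ at least $N_0$ times, so
\[
\sigma=\E\Big[\sum_{z\in\spec(U)}\delta_z\Big]-N_0\delta_1
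\]
is a nonnegative measure on $\mathbb S^1$. For $m\ge1$,
\begin{equation}\label{trace}
\int z^m\,d\sigma(z)=\E\tr\phi(U^m)-\E\tr\phi(Y).
\end{equation}
Let $E'\subseteq\mathbb S^1$ be the set of all entries of elements of $E$. The entries of the elements of a ball of radius $r$ lie in $N$ arcs of length $O(r)$, so $E'$ has dimension at most $s$. Moreover $\sigma(E')\ge(N-N_0)\PP(\spec(U)\in E)>0$.

Suppose that the set of $m$ in the theorem is finite. The sum of the entries is a Lipschitz function on $\Sigma$, so \eqref{trace} gives $\widehat\sigma(m)=O(|m|^{-\beta})$. Choose $t$ with $s<t<\min\{1,2\beta\}$. Then $\sum_{m\ne0}|m|^{t-1}|\widehat\sigma(m)|^2<\infty$. Thus $\sigma$ has finite $t$-energy, and so vanishes on every set of dimension less than $t$ (see \cite[Chapters 2 and 3]{mattila}). This contradicts $\sigma(E')>0$.
\end{proof}

\section{Singular distributions on the torus}\label{sectorus}

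We identify $T$ with $\T^n=\R^n/\Z^n$, with the Euclidean metric and Haar measure $\lambda$. Write $e(t)=e^{2\pi it}$ and $\widehat\nu(\xi)=\int e(-\xi\cdot x)\,d\nu(x)$. As in \cite{phillips}, $\nu^{(m)}$ denotes the image of $\nu$ under $x\mapsto mx$. Its Fourier coefficient at $p\in\Z^n$ is $\widehat\nu(mp)$. We identify densities with the measures that they define.

Section \ref{criterion} introduces seminorms that control $W_\infty$ and states the key approximation result, Proposition \ref{key}. Section \ref{reductions} makes two reductions, and the remaining subsections prove the three cases of the proposition. The main new construction is in Section \ref{caseII}.

\subsection{A Fourier criterion}\label{criterion}

Fix a smooth probability density $\Phi$ on $\R^n$ supported in the unit ball, and set
\begin{equation}\label{adef}
a(y)=\widehat\Phi(y)\Big(1,\ \frac{y}{2\pi i|y|^2}\Big)\in\mathbb C^{n+1},\qquad y\in\R^n\setminus\{0\}.
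\end{equation}
The next lemma is an application of Moser's flow argument \cite{moser}. For related $W_\infty$ smoothing inequalities, see \cite{bordacuenin}.

\begin{lemma}\label{smoothing}
Let $\mu$ be a probability measure on $\T^n$, and let $\varepsilon>0$. If
\[
\sup_x\Big|\sum_{p\ne0}a(\varepsilon p)\widehat\mu(p)e(p\cdot x)\Big|\le\frac12,
\]
then $W_\infty(\mu,\lambda)\le2\varepsilon$.
\end{lemma}

\begin{proof}
Let $u$ be the convolution of $\mu$ with $\varepsilon^{-n}\Phi(\cdot/\varepsilon)$, so that $W_\infty(\mu,u)\le\varepsilon$. The series equals $(u-1,v/\varepsilon)$, where $v$ is a smooth real vector field with $\operatorname{div}v=u-1$. By hypothesis, $u\ge\frac12$ and $|v|\le\varepsilon/2$. For $0\le t\le1$, the densities $u_t=(1-t)u+t$ satisfy $u_t\ge\frac12$ and $\partial_tu_t+\operatorname{div}v=0$. The flow of $v/u_t$ therefore carries $u$ to $\lambda$ in unit time, with speed at most $\varepsilon$.
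\end{proof}

For the rest of this section, $a:\R^n\setminus\{0\}\to\mathbb C^{n+1}$ may be any function satisfying
\begin{equation}\label{symbol}
|a(y)|\le C_A|y|^{-1}(1+|y|)^{-A}\qquad\text{for every }A>0.
\end{equation}
This includes \eqref{adef}, and the extra generality will allow a change of coordinates. Fix $\alpha>0$. For a finite signed measure $\sigma$, define the seminorms
\[
\|\sigma\|_m=\sup_x\Big|\sum_{p\ne0}a(m^{-\alpha}p)\,\widehat\sigma(mp)\,e(p\cdot x)\Big|,\qquad m\ge1.
\]
Since $\sum_p|a(m^{-\alpha}p)|<\infty$, each is continuous under weak convergence of probability measures. Since $|a(m^{-\alpha}p)|\le Cm^\alpha$, every smooth function $u$ satisfies
\begin{equation}\label{smoothbound}
\|u\|_m\le C\sum_{|\xi|\ge m}|\xi|^\alpha|\widehat u(\xi)|.
\end{equation}

We consider three relations between $\alpha$ and $s$:
\begin{enumerate}[(I)]
\item $s=\max\{2\alpha,\ n\alpha/(1+\alpha)\}$;
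\item $s=n\alpha/(1+\alpha)$, with $n\ge3$ and $\alpha\ge1/(n-2)$;
\item $s=n\alpha/(1+\alpha)$, with no further restriction.
\end{enumerate}

\begin{proposition}\label{key}
Assume (I), (II) or (III). Let $f$ be a smooth probability density on $\T^n$, and let $t>s$ and $\eta>0$. There exist a smooth probability density $g$ and a finite set $\mathcal E\subseteq\mathbb N$, which is empty in cases (I) and (II), such that:
\begin{enumerate}[(i)]
\item $\supp g$ lies in the $\eta$-neighborhood of $\supp f$;
\item $\supp g$ is covered by finitely many open balls whose radii satisfy $\sum r_i^t<\eta$;
\item $\|g-f\|_m<\eta$ for every $m\notin\mathcal E$;
\item $|\mathcal E\cap[1,y]|\le\eta y$ for every $y\ge1$.
\end{enumerate}
\end{proposition}

\subsection{Two reductions}\label{reductions}

Let $M$ be a large parameter, and put
\[
P=M^\alpha,\qquad R=MP,\qquad \rho=M^\delta,
\]
so that $P^n=R^{n\alpha/(1+\alpha)}$. Here $\delta>0$ is small and depends only on $n$, $\alpha$ and $t$. Constants $C$ and $c$ may depend on everything except $M$, $m$, $p$ and the variables of a stated inequality. The exponent in $\rho^{O(1)}$ depends only on $n$ and $\alpha$.

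Write $x=(x',x_n)$. Put $S=M$ in case (II), and $S=R$ otherwise. Let $\kappa$ be the image of $\Phi$ under $y\mapsto(y'/R,y_n/S)\bmod\Z^n$, so that $\widehat\kappa(\xi)=\widehat\Phi(\xi'/R,\xi_n/S)$. In each case we take
\[
g=\mu*\kappa,
\]
where $\mu$ is a probability measure on a finite subset of $\supp f$. Property (i) then holds for large $M$. For (ii) we will check that
\begin{equation}\label{cover}
\supp g\text{ is covered by at most }C\rho^{O(1)}R^s\text{ open balls of radius }2/R.
\end{equation}
This suffices, because $\rho^{O(1)}R^{s-t}\to0$ when $\delta$ is small.

For $m\ge1$ and $p\in\Z^n\setminus\{0\}$, set
\[
b(m,p)=a(m^{-\alpha}p)\,\widehat\kappa(mp),\qquad
w(m,p)=\max\Big\{\frac{|p|}{m^\alpha},\ \frac{m|p|}{R},\ \frac{m|p_n|}{S}\Big\}.
\]
Call the pair $(m,p)$ \emph{active} if $w(m,p)\le\rho$. An active pair satisfies
\begin{equation}\label{active}
m\le\rho R,\qquad |p|\le\rho\min\{m^\alpha,R/m\}\le\rho P.
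\end{equation}
In particular, the sum of $|b(m,p)|$ over all active pairs is at most $M^C$. Define
\[
\Delta_m(x)=\sum_{p:\ (m,p)\text{ active}}b(m,p)\big(\widehat\mu(mp)-\widehat f(mp)\big)e(p\cdot x).
\]
The first reduction shows that for (iii) it is enough to make $\Delta_m$ small.

\begin{lemma}\label{truncate}
As $M\to\infty$, we have $\|g-f\|_m\le\sup_x|\Delta_m(x)|+o(1)$, uniformly in $m$ and $\mu$.
\end{lemma}

\begin{proof}
Write $g-f=(\mu-f)*\kappa+(f*\kappa-f)$. By \eqref{smoothbound} and dominated convergence, $\sup_m\|f*\kappa-f\|_m\to0$. Since $|\widehat\mu-\widehat f|\le2$, it remains to show that the sum of $|b(m,p)|$ over all inactive pairs is $o(1)$.

By \eqref{symbol}, the decay of $\widehat\Phi$ and $S\le R$, we have $|b(m,p)|\le C_Am^\alpha w(m,p)^{-A}$. Both $m$ and $|p|$ are at most $Rw(m,p)$. The pairs with $u<w(m,p)\le2u$ therefore contribute at most $C_A(Ru)^{n+1+\alpha}u^{-A}$. Sum this over $u=2^j\rho$, $j\ge0$, with $A$ large.
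\end{proof}

The second reduction deals with a random choice of $\mu$.

\begin{lemma}\label{sample}
For each $m$, let $\mathcal A_m$ be a set of vectors $p$ for which $(m,p)$ is active, and put
\[
B=\max_m\sum_{p\in\mathcal A_m}\frac{m^{2\alpha}}{|p|^2}.
\]
Let $\mu$ be the empirical measure of independent random points $X_1,\dots,X_K$, where $K\ge\rho^2B$, and let $\bar\mu=\E\mu$. Suppose that $\bar\mu\le C\tau$, where $\tau$ is a probability measure such that $\widehat\tau(m(p-\tilde p))=0$ for all $m$ and all distinct $p,\tilde p\in\mathcal A_m$. Then
\[
\max_m\sup_x\Big|\sum_{p\in\mathcal A_m}b(m,p)\big(\widehat\mu(mp)-\widehat{\bar\mu}(mp)\big)e(p\cdot x)\Big|\longrightarrow0
\]
in probability as $M\to\infty$.
\end{lemma}

\begin{proof}
Fix $m$ and $x$, and let $G(y)=\sum_{p\in\mathcal A_m}b(m,p)e(p\cdot(x-my))$. The sum in the statement is $K^{-1}\sum_j(G(X_j)-\E G(X_j))$. We have $|b(m,p)|\le Cm^\alpha/|p|$, and $m^\alpha/|p|\ge1/\rho$ for active pairs. Hence $|G|\le C\rho B$. The characters occurring in $G$ are orthonormal in $L^2(\tau)$, so
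\[
\sum_j\E|G(X_j)|^2=K\int|G|^2\,d\bar\mu\le CK\sum_{p\in\mathcal A_m}|b(m,p)|^2\le CKB.
\]
Fix $0<\varepsilon<1$, and apply Bernstein's inequality to each real coordinate of $G$. The sum exceeds $\varepsilon$ in norm with probability at most
\[
C\exp\Big(-\frac{c\,\varepsilon^2K}{B+\varepsilon\rho B}\Big)\le C\exp(-c\,\varepsilon^2\rho/2).
\]
By \eqref{active}, at most $\rho R$ values of $m$ occur, and the sum is Lipschitz in $x$ with constant at most $M^C$. A union bound over $m$ and over a grid of points $x$ of size polynomial in $M$ completes the proof.
\end{proof}

\subsection{Independent points}

Case (I) is the usual random construction of a Salem measure (compare \cite{kahane,korner}), carried out in our seminorms.

\begin{proof}[Proof of Proposition \ref{key} in case (I)]
Let $\mathcal A_m$ consist of all $p$ for which $(m,p)$ is active. For $m\le\rho R$, \eqref{active} gives
\[
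\sum_{p\in\mathcal A_m}\frac{m^{2\alpha}}{|p|^2}\le C\rho\,m^{2\alpha}\big(\rho\min\{m^\alpha,R/m\}\big)^{\max\{n-2,0\}},
\]
where the first factor $\rho$ absorbs a logarithm when $n=2$. The right side increases on $[1,M]$ and is a constant times a power of $m$ on $[M,\rho R]$. Its maximum is thus at $M$ or at $\rho R$, and
\[
B\le C\rho^{O(1)}\max\{P^n,R^{2\alpha}\}=C\rho^{O(1)}R^s.
\]
Take $K=\lceil\rho^2B\rceil$ independent points with density $f$. They lie in $\supp f$ almost surely, and \eqref{cover} holds. Lemma \ref{sample} applies with $\bar\mu=f$ and $\tau=\lambda$. Together with Lemma \ref{truncate}, it gives (iii) with probability tending to one.
\end{proof}

\subsection{Random segments over a lattice}\label{caseII}

Independent points lead to the term $R^{2\alpha}$ because their Fourier coefficients still have size $K^{-1/2}$ at $m\approx R$. We now arrange for the powers $m>\rho M$ to contribute nothing at all. The mass of $g$ will lie near vertical segments of length about $1/M$, which removes the frequencies $mp$ with $p_n\ne0$ and $m>\rho M$. The horizontal positions of the segments will form a cyclic group of prime order. Multiplication by $m$ permutes this group, which takes care of $p_n=0$. Only the heights of the segments are random, and they are used to reproduce $f$.

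\begin{proof}[Proof of Proposition \ref{key} in case (II)]
Put $d=n-1\ge2$. The assumption on $\alpha$ says that $\alpha d\ge1+\alpha$, that is, $P^d\ge R$.

\emph{Step 1: making a marginal uniform.} We claim that we may assume
\begin{equation}\label{marginal}
\int_{\T}f(x',x_n)\,dx_n=1\qquad\text{for all }x'\in\T^d.
\end{equation}
For an integer $h\ge2$, let $v=(1,h,\dots,h^{n-1})$ and
\[
F_h(x)=\int_0^1f(x+\theta v)\,d\theta=\sum_{\xi\cdot v=0}\widehat f(\xi)e(\xi\cdot x).
\]
If $\xi\ne0$ and $\xi\cdot v=0$, then the first nonzero coordinate of $\xi$ is divisible by $h$, so $|\xi|\ge h$. Hence $F_h\to1$ in $C^\infty$ as $h\to\infty$. For large $h$, the function $f/F_h$ is smooth, has the same support as $f$, and has mean one on every circle $\{x+\theta v\}$. In particular it is a probability density. It tends to $f$ in $C^\infty$, so by \eqref{smoothbound} we can fix $h$ with $\sup_m\|f/F_h-f\|_m<\eta/2$.

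Since $v$ is primitive, some $J\in GL_n(\Z)$ sends it to $(0,\dots,0,1)$. The automorphism $J$ of $\T^n$ is bi-Lipschitz. Also, $\|\sigma\|_m$ equals the corresponding seminorm of $J_*\sigma$ formed with $a\circ J^{\mathsf T}$, and this function again satisfies \eqref{symbol}. It is therefore enough to prove the proposition for $J_*(f/F_h)$, with a smaller $\eta$. This proves the claim. Note that $h$ and $J$ are fixed before $M$ is chosen.

\emph{Step 2: the lattice.} Choose a prime $q$ with
\[
\rho^{k}P^d\le q\le2\rho^{k}P^d,\qquad k=d(1+\alpha)+2.
\]
For large $M$ we have $q>(5\rho P)^d>\rho R$. We use Korobov's counting argument for good lattice points (see \cite[Chapter 5]{niederreiter}). There are fewer than $q$ vectors $\ell\in\Z^d$ with $0<|\ell|\le2\rho P$. Each is nonzero modulo $q$, and so satisfies $\ell\cdot z\equiv0\pmod q$ for a proportion $1/q$ of all $z\in(\Z/q\Z)^d$. Thus for some $z$, every nonzero vector of
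\[
\Lambda=\{\ell\in\Z^d:\ell\cdot z\equiv0\ (\mathrm{mod}\ q)\}
\]
has length greater than $2\rho P$. Since $q$ is a prime larger than $\rho R$, it follows that
\begin{equation}\label{avoid}
m\ell\notin\Lambda\qquad\text{whenever }1\le m\le\rho R\text{ and }0<|\ell|\le2\rho P.
\end{equation}

\emph{Step 3: the measure.} By \eqref{marginal}, $f(jz/q,\cdot)$ is a probability density on $\T$ for each $1\le j\le q$. Let $Z_1,\dots,Z_q$ be independent with these densities, and let $\mu$ be the empirical measure of the points $X_j=(jz/q,Z_j)$. These points lie in $\supp f$ almost surely. The support of $g$ lies in $q$ boxes with sides $2/R,\dots,2/R,2/M$. Each box is covered by $CP$ open balls of radius $2/R$, and $qP\le2\rho^kR^s$. This gives \eqref{cover}.

Let $\tau$ be Haar measure on the subgroup $\{jz/q:1\le j\le q\}\times\T$. Then $\widehat\tau$ is the indicator function of $\Lambda\times\{0\}$, and $\bar\mu=\E\mu=f\tau$.

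\emph{Step 4: horizontal frequencies.} Let $(m,p)$ be active with $p_n=0$. Whatever the values of the $Z_j$, we have $\widehat\mu(mp)=\mathbf 1_\Lambda(mp')$, which vanishes by \eqref{active} and \eqref{avoid}. Also $\widehat f(mp)=0$ by \eqref{marginal}. The sum defining $\Delta_m$ may therefore be restricted to
\[
\mathcal A_m=\{p:(m,p)\text{ is active and }p_n\ne0\}.
\]

\emph{Step 5: the mean.} For $p\in\mathcal A_m$,
\[
\widehat{\bar\mu}(mp)-\widehat f(mp)=\sum_{\ell\in\Lambda\setminus\{0\}}\widehat f\big(mp-(\ell,0)\big).
\]
Consider a frequency $\xi=mp-(\ell,0)$ in this sum. Its last coordinate shows that $|\xi|\ge m$. If $m^{1+\alpha}\le P$, we also have $|\xi|\ge2\rho P-\rho m^{1+\alpha}\ge P$. Hence $|\xi|\ge P^{1/(1+\alpha)}$ in all cases. As $f$ is smooth, the sum is $O(M^{-A})$ for every $A$, uniformly in $m$ and $p$. Replacing $\widehat f$ by $\widehat{\bar\mu}$ thus changes $\Delta_m$ by $o(1)$, uniformly in $m$ and $x$.

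\emph{Step 6: the fluctuation.} Since $S=M$, every $p\in\mathcal A_m$ has $1\le|p_n|\le\rho M/m$. In particular, $\mathcal A_m$ is empty for $m>\rho M$. For $m\le\rho M$,
\begin{align*}
\sum_{p\in\mathcal A_m}\frac{m^{2\alpha}}{|p|^2}
&\le m^{2\alpha}\,\frac{2\rho M}{m}\sum_{|p'|\le\rho m^\alpha}\frac1{1+|p'|^2}\\
&\le Cm^{2\alpha}\,\frac{\rho M}{m}\,\rho\,(\rho m^\alpha)^{d-2}
= C\rho^dMm^{\alpha d-1}.
\end{align*}
Here one factor $\rho$ absorbs a logarithm when $d=2$. Because $\alpha d\ge1$, the last expression is largest at $m=\rho M$, and so $B\le C\rho^{k-3}P^d$. Hence $q\ge\rho^2B$ for large $M$.

For distinct $p,\tilde p\in\mathcal A_m$, \eqref{active} and \eqref{avoid} show that $m(p-\tilde p)\notin\Lambda\times\{0\}$. Also $\bar\mu\le(\max f)\tau$. Lemma \ref{sample} therefore applies with $K=q$. With Steps 4 and 5, it shows that $\max_m\sup_x|\Delta_m(x)|\to0$ in probability. Lemma \ref{truncate} now gives (iii) with probability tending to one.
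\end{proof}

\subsection{Discarding a sparse set of powers}

In case (III) we can simply restrict $f$ to a rational grid, in the spirit of Kaufman's construction \cite{kaufman}.

\begin{proof}[Proof of Proposition \ref{key} in case (III)]
Let $q=\lceil\rho^4P\rceil$. Let $\mu$ give each point $x\in(q^{-1}\Z/\Z)^n$ a mass proportional to $f(x)$. Since $q^n\le C\rho^{4n}R^s$, \eqref{cover} holds. We have
\[
\widehat\mu(\xi)=\frac{\sum_{\ell\in\Z^n}\widehat f(\xi-q\ell)}{\sum_{\ell\in\Z^n}\widehat f(q\ell)},
\]
and the denominator is $1+O(M^{-A})$ for every $A$.

Let $\mathcal E$ be the set of $m$ such that $|mp-q\ell|\le\rho$ for some active pair $(m,p)$ and some $\ell\ne0$. It is contained in $[1,\rho R]$. If $m\notin\mathcal E$ and $(m,p)$ is active, then $\widehat\mu(mp)-\widehat f(mp)=O(M^{-A})$ for every $A$. Thus (iii) follows from Lemma \ref{truncate}.

For (iv) we may assume $y\le\rho R$. Let $m\in\mathcal E\cap[1,y]$, and pick a coordinate $i$ with $\ell_i\ne0$. Then $mp_i$ is an integer of absolute value at most $\rho Py$ that lies within $\rho$ of a nonzero multiple of $q$. There are at most $C\rho^2Py/q$ such integers. Each is nonzero and at most $M^C$ in absolute value, so it has at most $C\rho$ divisors by the divisor bound. Hence
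\[
|\mathcal E\cap[1,y]|\le C\rho^3Py/q\le Cy/\rho,
\]
which gives (iv) for large $M$.
\end{proof}

\section{Rates for powers of group elements}\label{secgroup}

We now iterate Proposition \ref{key} and transfer the result to $L$. Iterations of this kind are standard in constructions of Salem sets \cite{kaufman,korner}.

\begin{proof}[Proof of Theorems \ref{main} and \ref{lowrank}]
We first match the statements with the three cases. If $\alpha=s/(n-s)$, then $s=n\alpha/(1+\alpha)$. Case (I) then holds when $s\le n-2$, and case (II) holds when $n\ge3$ and $s\ge n/(n-1)$. For $n\ge4$ these ranges cover $(0,n)$. For $n=3$ they give the range in Theorem \ref{lowrank}(a). Theorem \ref{lowrank}(b) falls under case (I), since $n\alpha/(1+\alpha)\le2\alpha$ when $n\le2$. Theorem \ref{lowrank}(c) is case (III).

Take $a$ as in \eqref{adef}. Choose a nonempty open set $O_0$ with closure in $O$, and a smooth probability density $f_0$ supported in $O_0$. Suppose that $k\ge1$ and that $f_{k-1}$ is supported in an open set $O_{k-1}$. Apply Proposition \ref{key} to $f_{k-1}$ with $t=s+1/k$, and with $\eta\le2^{-k-2}$ so small that the resulting density $f_k$ is still supported in $O_{k-1}$. Let $\mathcal E_k$ be the exceptional set. Let $O_k$ be the intersection of $O_{k-1}$ with the union of the balls in (ii).

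Let $\nu$ be a weak limit point of $(f_k)$, and let $X$ have law $\nu$. The support of $\nu$ lies in $\bigcap_k\overline{O_k}\subseteq O$, which has dimension at most $s$ by (ii). The set $\mathcal E=\bigcup_k\mathcal E_k$ is empty in cases (I) and (II). In case (III) it has density zero: each $\mathcal E_k$ is finite, so by (iv) its upper density is at most $\sum_{k>k_0}2^{-k-2}$ for every $k_0$.

For $m\notin\mathcal E$, property (iii) and weak continuity give
\[
\|\nu\|_m\le\|f_0\|_m+\sum_{k\ge1}2^{-k-2}=\|f_0\|_m+\tfrac14.
\]
By \eqref{smoothbound}, this is at most $\frac12$ for large $m$. Lemma \ref{smoothing}, applied to $\nu^{(m)}$ with $\varepsilon=m^{-\alpha}$, yields
\[
W_\infty(\nu^{(m)},\lambda)\le2m^{-\alpha}\qquad\text{for all large }m\notin\mathcal E.
\]
Couple $X^m$ and $Y$ accordingly, and take $V$ independent of this pair. The metric on $L$ is bi-invariant, so $t\mapsto\psi(V,t)$ is Lipschitz with a constant that does not depend on $V$. Since $U^m=\psi(V,X^m)$, we obtain \eqref{rate}. The finitely many small $m$ are absorbed into $C$.

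Finally, the support of $\nu$ has dimension exactly $s$. Otherwise \eqref{rate} would contradict Theorem \ref{lower}(a) when $\alpha=s/(n-s)$, and Theorem \ref{lower}(b) in the setting of Theorem \ref{lowrank}(b).
\end{proof}

\begin{remark}
Testing against a character shows that the measure $\nu$ of Theorem \ref{main} satisfies $|\widehat\nu(mp)|\le C|p|\,m^{-s/(n-s)}$ for all $m\ge1$ and $p\ne0$. When $s>n-2$, it thus decays along every rational ray with a larger exponent than its dimension permits uniformly. The factor $|p|$ reconciles the two facts, since the bound says nothing about large primitive vectors.
\end{remark}

\section{Regarding exact equality}\label{secexact}

In Rains' theorem the limit is reached at a finite power, and \cite[Theorem 1.2]{phillips} gives the same conclusion when the torus component has a Laurent polynomial density. This cannot happen for the laws considered here. Indeed, if $\spec(U^m)$ has the law of $\spec(Y)$ for a single $m$, then Lemma \ref{ball} gives
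\[
\PP\big(\dist(\spec(U),z)\le r\big)\le C_0(mr)^n
\]
for all $z$ and $r$, so $\spec(U)$ gives no mass to sets of dimension less than $n$.

Each individual moment can nevertheless become exact. The example below uses a badly approximable direction, as in the transport bounds for Kronecker sequences in \cite{brown}.

\begin{proposition}\label{moments}
Let $n\ge2$. There is a random element $X$ of a one-parameter subgroup of $T$ such that, for every $V$ independent of $X$, the element $U=\psi(V,X)$ satisfies \eqref{rate} for all $m$ with $\alpha=1/(n-1)$. Moreover, for each finite-dimensional representation $\phi'$ of $L$,
\[
\E\,\phi'(U^m)=\E\,\phi'(\psi(V,Y))\qquad\text{for all sufficiently large }m.
\]
This last property fails for every $U=\psi(V,X)$ whose torus component gives positive mass to a set of dimension less than one.
\end{proposition}

\begin{proof}
Let $\omega=(1,2^{1/n},\dots,2^{(n-1)/n})$. For $p\in\Z^n\setminus\{0\}$, the number $p\cdot\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/n})$, and its images under the other $n-1$ embeddings are $O(|p|)$. Taking the norm gives $|p\cdot\omega|\ge c|p|^{1-n}$.

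Let $\Theta$ have density $(\sin(\pi t)/\pi t)^2$ on $\R$, and put $X=\Theta\omega\bmod\Z^n$. The law $\nu$ of $X$ satisfies
\[
\widehat\nu(mp)=\max\{1-m|p\cdot\omega|,\,0\}.
\]
For each $p\ne0$ this vanishes once $m$ is large. Diagonalizing $\phi'$ on $T$ gives $\E\phi'(X^m)=\E\phi'(Y)$ for large $m$. Conditioning on $V$ then gives the stated identity.

The set $\{p:|p\cdot\omega|<1/m\}$ contains $0$, and its points are at mutual distance at least $Q=(cm/2)^{1/(n-1)}$. Take $a$ as in \eqref{adef} and $\varepsilon=K/Q$. Since $|a(y)|\le C|y|^{-n-1}$, this separation gives
\[
\sum_{p\ne0}|a(\varepsilon p)|\,|\widehat\nu(mp)|\le CK^{-n-1},
\]
with $C$ independent of $m$ and $K$. For a large constant $K$, Lemma \ref{smoothing} gives $W_\infty(\nu^{(m)},\lambda)\le2K/Q$. The bound \eqref{rate} follows as in Section \ref{secgroup}.

For the last assertion, suppose that the identity holds for $\phi'=\phi$. By \eqref{trace}, the measure $\sigma$ in the proof of Theorem \ref{lower}(b) then has a trigonometric polynomial as its density. That proof also shows that $\sigma$ gives positive mass to a set of dimension less than one, which is a contradiction.
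\end{proof}

In particular, the condition $s<1$ in Theorem \ref{lower}(b) is necessary. Among laws in rank two whose torus component is carried by a set of dimension $s$, the best exponent equals $s/2$ for $s<1$ and jumps to $1$ at $s=1$.

\end{document}
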